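\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\NPBPP}{\mathsf{NP}\subseteq\mathsf{BPP}}
\newcommand{\mpar}[1]{\par\medskip\noindent\textbf{#1.}\quad}

\title{A $\sqrt2$ Threshold for Fair Max-Min Diversification\\ with Relaxed Quotas in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair max-min diversification (FairDiv) asks for a subset of $n$ colored points that meets a quota for every color and has the largest possible minimum distance. Known algorithms reach half of the optimum by relaxing the quotas. We determine how much more diversity a constant-factor relaxation can buy in Euclidean space when the dimension $d$ is part of the input.

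Unless $\NPBPP$, no randomized algorithm with running time $2^{O(d)}n^{O(1)}$ reaches $1/\sqrt2$ of the optimum while returning a fixed positive fraction of every quota in expectation. This holds already for one color and $d=O(\log n)$. Every smaller constant ratio is attainable in polynomial time, for any number of colors, with a constant fraction of every quota. Under the same assumption, the best fraction at ratio $1/\sqrt{2+\delta}$ is $\delta^{\Theta(1)}$ as $\delta\to0$, and the threshold in $\ell_p$, for $1\le p\le2$, is $2^{-1/p}$. The main step is a randomized reduction showing that independent set has no constant-factor approximation on induced subgraphs of Hamming graphs.
\end{abstract}

\section{Introduction}

Summaries, search results and training samples are more useful when their items differ from each other and when every group in the data is represented. Fair max-min diversification~\cite{MMM} models both needs. Every item has a color, every color has a quota, and the closest pair of selected items should be as far apart as possible.

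The fast algorithms for this problem give up some of each quota. For points in $\R^d$, Kurkure, Shamo, Wiseman, Galhotra and Sintos~\cite{KSWGS} obtain a $\frac1{2(1+\varepsilon)}$ fraction of the optimum diversity and, in expectation, a $\frac1{1+\varepsilon}$ fraction of every quota. Their running time is near-linear in $n$, with a factor exponential in $d$. We study how far the ratio $\frac12$ can be improved by algorithms of this kind, even if they are allowed to give up most of each quota.

\begin{example}
An editor selects news stories, represented by embedding vectors, with a quota for each topic. Near-duplicates bother her more than a short list does. She would accept one percent of each quota if the stories were separated by $90\%$ of the optimum distance. Our results show that this request is computationally hard, and that it stays hard at $71\%$. At $70\%$ it can be met, in expectation, in polynomial time.
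\end{example}

\mpar{Problem Definition}
Let $P\subset\R^d$ be a set of $n$ points, each having one of the colors $c_1,\dots,c_m$. For $S\subseteq P$, let $S(c_j)$ be its points of color $c_j$. Let $\dv(S)$ be the smallest Euclidean distance between distinct points of $S$, with $\dv(S)=\infty$ if $|S|\le1$.

\begin{definition}[FairDiv]
Given $P$ and quotas $k_j\le|P(c_j)|$ with $k=\sum_jk_j\ge2$, maximize $\dv(S)$ subject to $|S(c_j)|\ge k_j$ for all $j$. The optimum is denoted by $\gamma^*$.
\end{definition}

\begin{definition}
A randomized algorithm is a \emph{$\frac1\alpha$-approximation with $\beta$-fairness} if its output $S$ satisfies $\dv(S)\ge\gamma^*/\alpha$, and $\E|S(c_j)|\ge\beta k_j$ for all $j$.
\end{definition}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|l|}\hline
\textbf{Space}&\textbf{Source}&\textbf{Approximation}&\textbf{Fairness}&\textbf{Result}\\\hline
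General metrics&\cite{AMMM}&$1/2$&$1$&polynomial time\\
Euclidean, constant $d$&\cite{KSWGS}&$1/(2+2\varepsilon)$&$1/(1+\varepsilon)$&$O(nk\log^3n)$ time\\
General metrics&\cite{AMMM}&any constant $>1/2$&any constant&hard\\\hline
Euclidean, $d=O(\log n)$&Cor.~\ref{cor:main}&$1/\sqrt{2+\beta^{C}}$&any constant $\beta\le1/2$&hard\\
Euclidean, any $d$&Thm.~\ref{thm:alg}&$1/\sqrt{2+2/\kappa}$&$1/\kappa$&polynomial time\\
$\ell_1$, $d=O(\log n)$&Thm.~\ref{thm:lp}&any constant $>1/2$&any constant&hard\\\hline
\end{tabular}
\caption{Earlier and new bounds. Here $C$ is an absolute constant and $\kappa$ is any positive integer. ``Hard'' means that a polynomial-time algorithm would imply $\NPBPP$.}
\label{tab}
\end{table}

\subsection{Contributions}

Table~\ref{tab} places our bounds next to the earlier ones.

Section~\ref{sec:lb} contains the main result. Unless $\NPBPP$, there is no $\frac1{\sqrt2}$-approximation with $\beta$-fairness running in time $2^{O(d)}n^{O(1)}$, for any constant $\beta>0$. Under the randomized Exponential Time Hypothesis, even time $2^{2^{o(d)}}n^{O(1)}$ does not suffice. To our knowledge, hardness for every constant $\beta$ was not previously known in Euclidean space at any fixed ratio below~$1$. The dimension of the hard instances has to grow, because for constant $d$ and $m$ both the ratio and the fairness can be brought arbitrarily close to~$1$~\cite{AMMM}.

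Section~\ref{sec:alg} shows that $\frac1{\sqrt2}$ is the exact threshold. A small change to the linear program of~\cite{AMMM} achieves every smaller constant ratio with constant fairness.

Section~\ref{sec:ext} treats other distances. In $\ell_1$, and for records with a large constant number of categorical attributes, the ratio $\frac12$ cannot be improved at any constant fairness, under the same assumption.

\section{Preliminaries}
\label{sec:prelim}

\mpar{Known techniques for FairDiv}
We use the rounding of Addanki et al.~\cite{AMMM}, which also underlies~\cite{KSWGS}. Let $\mathcal B(p,r)$ be the set of points of $P$ at distance less than $r$ from $p$. Given weights $x_p\ge0$, order the points of positive weight by drawing them without replacement, with probability proportional to weight. Keep $p$ if it comes first in $\mathcal B(p,r)$. The resulting set $S$ has $\dv(S)\ge r$, and for $x_p>0$,
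\begin{equation}\label{eq:round}
\Pr[p\in S]=x_p\Big/\sum_{p'\in\mathcal B(p,r)}x_{p'}.
\end{equation}

\mpar{The repeated coloring game}
Let $G=(V,E)$ be a $5$-regular graph and $r\ge1$. For $u\in V^r$ and $e\in E^r$, write $u\sim e$ if $u_i$ is an endpoint of $e_i$ for every $i$. A \emph{label} of $e$ assigns, separately for every $i$, two distinct values from $[3]$ to the endpoints of $e_i$. Thus $e$ has $R=6^r$ labels. A label $a$ of $e$ restricts to a vector $a|_u\in[3]^r$ for each $u\sim e$.

The next statement combines the gap version of $3$-colorability on $5$-regular graphs~\cite{Petrank,FHKS} with the parallel repetition theorem~\cite{Raz}, as in~\cite{FHKS}.

\begin{theorem}[\cite{Petrank,Raz,FHKS}]\label{thm:pcp}
There is $c_0\in(0,1]$ such that, for every fixed $r$, it is NP-hard to distinguish the following two cases for a $5$-regular graph $G$.
\begin{itemize}
\item \emph{Yes:} $G$ is $3$-colorable.
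\item \emph{No:} for every $f:V^r\to[3]^r$ and every choice of labels $a(e)$, at most a $2^{-c_0r}$ fraction of the pairs $u\sim e$ satisfy $a(e)|_u=f(u)$.
\end{itemize}
\end{theorem}

\mpar{Dimension reduction}
We use the Johnson--Lindenstrauss lemma in the form of~\cite{Ach}. For any $n$ points, a random $\pm1$ matrix with $O(\varepsilon^{-2}\log n)$ rows preserves all squared distances within a factor $1\pm\varepsilon$, up to a known common scale, with probability at least $0.99$.

\mpar{Words}
Two words of the same length are \emph{neighbors in direction $i$} if they differ exactly in position $i$. The \emph{line} through $x$ in direction $i$ consists of $x$ and its neighbors in that direction. A \emph{square} consists of four words that agree outside two positions and form a $2\times2$ product set in those positions. The \emph{neighbor graph} of a set of words joins all its pairs of neighbors, so it is an induced subgraph of a Hamming graph. The \emph{independence ratio} of a graph is the largest fraction of its vertices that forms an independent set.

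\section{Lower bound for FairDiv}
\label{sec:lb}

\mpar{High-level idea}
In a general metric one takes a hard instance of independent set and puts adjacent vertices at distance $1$ and all other pairs at distance $2$. Euclidean space does not allow this. For example, the incidence vectors of a $\Delta$-regular graph have squared distances $2\Delta-2$ and $2\Delta$. A large hardness gap needs a large $\Delta$, so the ratio between the two distances tends to~$1$.

Neighbor graphs do not have this defect. If letters are encoded by orthogonal unit vectors, non-neighbors are at least $\sqrt2$ times as far apart as neighbors, whatever the degree. The difficulty is that we cannot choose the edges: once two neighboring words are present, they are adjacent.

We first build a hard instance whose edges are only \emph{some} of the neighboring pairs in a set of words. We call the other neighboring pairs spurious. We then sample a subset without spurious pairs. A single sample sparse enough to avoid them would lose the hardness as well. We therefore sample in many rounds, and discard a word when it forms a spurious pair with a word from an earlier round. The wanted edges between different rounds then accumulate. Only a tiny fraction of the words is still eligible in late rounds, and the key step (Lemma~\ref{lem:key}) shows that an independent set cannot take advantage of this. Finally, we move every point slightly toward its neighbors, which raises the distance ratio above $\sqrt2$.

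\subsection{A hard conflict system}

A \emph{conflict system of degree $D$} is a pair $(Q,\Gamma)$. Here $Q$ is the nonempty edge set of a simple bipartite graph of maximum degree at most $D$, and its elements are called \emph{items}. The graph $\Gamma$ has vertex set $Q$ and joins only items with a common endpoint. Items joined in $\Gamma$ are said to \emph{conflict}.

Given $G$ and $r$, let $R=6^r$ and $\nu=2^{-c_0r}$, and fix a prime $\ell\in[R^4,2R^4]$. Number the labels of each $e$ from $0$ to $R-1$. Let $\mathcal H$ be the set of the $\ell^2$ affine functions $\mathbb F_\ell\to\mathbb F_\ell$. The left vertices are $V^r\times\mathbb F_\ell$, the right vertices are $E^r\times\mathcal H$, and
\[
Q=\{((u,s),(e,h)) : u\sim e\}.
\]
The maximum degree is $D=5^r\ell^2\le4R^9$. The item $((u,s),(e,h))$ carries the label of $e$ numbered $\lambda(h,s)=h(s)\bmod R$, where $h(s)$ is read as an integer in $[0,\ell-1]$.

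Two items with the same right endpoint conflict if their labels differ. Two items with the same left endpoint $(u,s)$ conflict if their labels have different restrictions to $u$. This is a variant of the graph of~\cite{FGLSS}. The hashing ensures that an item is determined by its endpoints.

\begin{lemma}\label{lem:base}
In the Yes case, $\Gamma$ is $R$-colorable. In the No case, its independence ratio is at most $3\nu/R$.
\end{lemma}

\begin{proof}
Let $\chi$ be a proper $3$-coloring of $G$. For an item carrying the label $a$ of $e$, there is a unique tuple $(\tau_1,\dots,\tau_r)$ of permutations of $[3]$ such that $a$ agrees with $\tau_i\circ\chi$ on $e_i$ for every $i$. Items with the same tuple do not conflict, and there are $R$ tuples.

In the No case, let $I$ be an independent set. The items of $I$ at a left vertex $(u,s)$ share one restriction to $u$. Call it $f(u,s)$, and choose it arbitrarily if there are no such items. Let $g_{e,a}(s)$ be the fraction of $u\sim e$ with $a|_u=f(u,s)$. The items of $I$ at a right vertex $(e,h)$ share one label. Hence they form at most a fraction $\max_aV_a(h)$ of the items at that vertex, where
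\[
V_a(h)=\frac1\ell\sum_s\mathbf 1[\lambda(h,s)=a]\,g_{e,a}(s).
\]
Fix $e$ and take $h$ uniformly at random. The values $h(s)$ are uniform and pairwise independent. The probabilities $\omega_a=\Pr[\lambda(h,s)=a]$ are at most $2/R$ and sum to $1$, and $\operatorname{Var}V_a\le\omega_a/\ell$. Therefore
\[
\E_h\max_aV_a\le\max_a\E_hV_a+\Big(\sum_a\operatorname{Var}V_a\Big)^{1/2}
\le\frac2R\max_a\E_s\,g_{e,a}(s)+\frac1{R^2}.
\]
Let $a(e)$ attain the last maximum. For each fixed $s$, the No condition applied to $f(\cdot,s)$ gives $\E_e\,g_{e,a(e)}(s)\le\nu$. All right vertices have the same degree, so $|I|/|Q|\le2\nu/R+R^{-2}\le3\nu/R$.
\end{proof}

\subsection{Removing the spurious pairs}

In this subsection $(Q,\Gamma)$ is any conflict system of degree $D$, and $\theta\in(0,1/2]$.

\mpar{Parameters}
Set
\[
\sigma=\frac1{\lceil2\cdot10^4D/\theta^2\rceil},\qquad L=\sigma^{-2},\qquad\Delta=\frac{10^4}\sigma .
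\]
Let $\Lambda_1=0$, $\Lambda_{j+1}=\Lambda_j+\sigma e^{2\Lambda_j}$ and $\Lambda=\Lambda_{L+1}$. Then $\Lambda\ge L\sigma\ge1$. Let $T$ be the least even integer with $T\ge10^4\Lambda^3/\theta$. These numbers depend only on $D$ and $\theta$. Finally, let $M=\max(|Q|,M_0)$ for a sufficiently large constant $M_0=M_0(D,\theta)$. We write $o(1)$ for a bound that depends only on $D,\theta,M$ and tends to $0$ as $M\to\infty$.

\mpar{The host set}
A \emph{base word} is a sequence $b=(b_1,\dots,b_T)$ in which every \emph{block} $(b_{2h-1},b_{2h})$ is an item of $Q$. For a base word $b$ and \emph{tags} $y\in[M]^T$, let $x=(b,y)$ be the word whose $i$-th letter is $(b_i,y_i)$. Let $X$ be the set of all these words, and let $N=|X|=|Q|^{T/2}M^T$. Neighbors and lines are taken within $X$. A line has at most $DM$ words, so a word and its neighbors number at most $TDM$.

Two neighbors differ in exactly one block. They are \emph{genuine} neighbors if their items in that block conflict, and \emph{spurious} neighbors otherwise. Let $K(x)$ consist of $x$ and its spurious neighbors. The set of genuine neighbors of $(b,y)$ in direction $i$ does not depend on $y_i$, and neither does the rest of that line.

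\mpar{Example}
For illustration take $T=2$ and the items $(u,v)$, $(u,v')$, $(u',v)$, of which only the first two conflict. The genuine neighbors of $x=((u,1),(v,1))$ are the $M$ words $((u,1),(v',y))$. Its spurious neighbors are the words $((u',y),(v,1))$ and the words obtained from $x$ by changing one tag.

\mpar{The sampling procedure}
Let $\rho=\sigma/(TDM)$ and $n_0=L\rho N$. For $j=1,\dots,L$ we draw a set $A_j\subseteq X$. Write $A_{<j}=A_1\cup\dots\cup A_{j-1}$ and $A=A_{<L+1}$.
\begin{enumerate}
\item Put each $x=(b,y)$ in $A_j$ with probability $p_j(b)=\rho/w_j(b)$, where
\[
w_j(b)=\Pr[K(x)\cap A_{<j}=\emptyset].
\]
This is an unconditional probability, and it does not depend on $y$. The numbers $p_j(b)$ are thus fixed in advance, by recursion on $j$, and all coins are tossed independently.
\item Define the \emph{layer} $Y_j=\{x\in A_j:K(x)\cap A_{<j}=\emptyset\}$, and let $Y=\bigcup_jY_j$. The layers are disjoint because $x\in K(x)$.
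\item Simultaneously delete from $Y$ every word that (a) has a neighbor in its own layer, (b) has more than $\Delta$ neighbors in $Y$, (c) is on a line with at least three words of $Y$, or (d) is in a square contained in $Y$. Output the remaining set $W$.
\end{enumerate}

All neighboring pairs in $W$ are genuine. Indeed, by (a) the two words are in different layers, and by Step~2 the earlier one is not a spurious neighbor of the later one.

\begin{lemma}\label{lem:prob}
We have $p_j(b)\le\rho e^{2\Lambda_j}$. Consequently the procedure is well defined and $\Pr[x\in A]\le\Lambda/(TDM)$. Moreover $\Pr[x\in Y_j]=\rho$, and for all $x\ne x'$ and all $j,j'$,
\[
\Pr[x\in Y_j,\ x'\in Y_{j'}]\le2\rho^2 .
\]
\end{lemma}

\begin{proof}
By induction, the sampling probabilities of any word in the rounds before $j$ sum to at most $\Lambda_j/(TDM)\le1/2$. Since $|K(x)|\le TDM$ and $1-z\ge e^{-2z}$ on $[0,1/2]$, we get $w_j(b)\ge e^{-2\Lambda_j}$. This proves the bounds on $p_j(b)$ and $\Pr[x\in A]$. Also $\Pr[x\in Y_j]=p_j(b)w_j(b)=\rho$.

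Each of the events $x\in Y_j$ and $x'\in Y_{j'}$ prescribes the outcomes of some coins. If the prescriptions disagree, the joint probability is $0$. Otherwise it is $\rho^2$ divided by the probability of their common part. The common part only requires that words of $K(x)\cap K(x')$ are not sampled in certain rounds. This intersection lies in one line if $x$ and $x'$ are neighbors, and has at most two words otherwise. So it has at most $DM$ words, and the common part has probability at least $1-\Lambda/T\ge1/2$.
\end{proof}

\mpar{Typical rounds}
A word $x$ is \emph{crowded in round $j$} if some line through $x$ contains two words of $A_{<j}$, or if more than $T/8$ of the lines through $x$ meet $A_{<j}$.

For fixed $j$ and $b$, let $B_i(y)=1$ if the line through $x=(b,y)$ in direction $i$ meets $K(x)\cap A_{<j}$, and let $B_i(y)=0$ otherwise. The function $B_i$ does not depend on $y_i$. Its $M^{T-1}$ values, indexed by the other tags, are independent and have a common mean $\pi_i$. A word $(b,y)\in A_j$ is in $Y_j$ exactly when $B_i(y)=0$ for all $i$. The lines through $x$ meet only in $x$, so
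\begin{equation}\label{eq:w}
\prod_{i=1}^T(1-\pi_i)=w_j(b)\Pr[x\notin A_{<j}]^{T-1}\le w_j(b).
\end{equation}
We call round $j$ \emph{typical} if the following two conditions hold. Both depend only on the earlier rounds.
\begin{itemize}
\item[(T1)] At most $\theta N$ words are crowded in round $j$.
\item[(T2)] For every $b$ and $i$, and all functions $f_h:[M]^T\to\{0,1\}$ ($h\ne i$) such that $f_h$ does not depend on $y_h$,
\[
\Big|\E_y\Big[(B_i(y)-\pi_i)\prod_{h\ne i}f_h(y)\Big]\Big|\le M^{-1/4}.
\]
\end{itemize}
Here $y$ is uniform in $[M]^T$. Condition (T2) says that $B_i$ has small discrepancy on cylinder intersections, in the sense of~\cite{BNS}.

Let $\deg_j(z)$ be the number of neighbors of $z$ in $Y_j$, and let $\Phi=\sum_{j}\sum_{z\in X}\binom{\deg_j(z)}2$.

\begin{lemma}\label{lem:good}
With probability at least $0.95$, all of the following hold: $|Y_j|\le2\rho N$ for every $j$; $|W|\ge n_0/2$; $\Phi\le99N$; and every round is typical.
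\end{lemma}

\begin{proof}
\emph{Sizes.} The events $x\in Y_j$ and $x'\in Y_j$ are independent unless $K(x)$ meets $K(x')$. For each $x$ this happens for at most $(TDM)^2$ words $x'$. Hence $\operatorname{Var}|Y_j|\le\rho N+2\rho^2N(TDM)^2$, which is $o(1)\cdot(\rho N)^2$ because $N\ge M^T$. By Chebyshev's inequality, with probability $1-o(1)$ all layers have size between $\frac34\rho N$ and $2\rho N$.

\emph{Deletions.} By Lemma~\ref{lem:prob}, rule (a) deletes at most $2\sigma n_0$ words in expectation. The expected number of ordered neighboring pairs in $Y$ is at most $2L\sigma n_0$, so rule (b) deletes at most $2L\sigma n_0/\Delta=2\cdot10^{-4}n_0$ words in expectation.

For the other two rules, note that $\E|A|\le\Lambda N/(TDM)\le\Lambda n_0$. Given $x\in A$, the probability that some line through $x$ has two more words of $A$ is at most $T(\Lambda/T)^2$. A square is determined by one corner and the two corners next to it. So, given $x\in A$, the probability that $x$ is in a square contained in $A$ is at most $(TDM)^2(\Lambda/(TDM))^3$. Rules (c) and (d) thus delete at most $(\Lambda^3/T+o(1))n_0$ words in expectation.

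The total is at most $10^{-3}n_0$. By Markov's inequality, more than $n_0/4$ words are deleted with probability at most $0.004$. If that does not happen and $|Y|\ge\frac34n_0$, then $|W|\ge n_0/2$.

\emph{Overlaps.} Lemma~\ref{lem:prob} gives $\E\Phi\le LN(TDM)^2\rho^2=N$. So $\Phi>99N$ has probability at most $1/99$.

\emph{Condition (T1).} A word that is crowded in some round is also crowded with respect to all of $A$. This has probability at most $T(\Lambda/T)^2+8\Lambda/T\le10^{-3}\theta$. So (T1) holds in all rounds with probability at least $0.999$.

\emph{Condition (T2).} Fix $j$, $b$ and $i$. It suffices to bound the average for each fixed value of $y_i$. Then each $f_h$ is a Boolean function of $T-2$ tags, so there are at most $2^{TM^{T-2}}$ possible products. By Hoeffding's inequality, each product violates the bound with probability at most $2\exp(-2M^{T-3/2})$. There are at most $LTM^T$ triples $(j,b,i)$, so the total failure probability is $o(1)$.
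\end{proof}

\mpar{Independent sets}
For the next three lemmas, assume that $\Gamma$ has independence ratio at most $\theta$. Given $Z\subseteq X$, call direction $i$ \emph{$Z$-rich} at $x$ if $x$ has at least $M/4$ genuine neighbors in $Z$ in that direction.

\begin{lemma}\label{lem:host}
For every $Z\subseteq X$, at most $4\theta N$ words of $Z$ have $T/4$ or fewer $Z$-rich directions.
\end{lemma}

\begin{proof}
Call $x\in Z$ \emph{poor} in a block if neither direction of that block is $Z$-rich at $x$. Fix a block and all letters outside it. This leaves a slice of $|Q|M^2$ words. Give every vertex of the bipartite graph an independent uniform tag from $[M]$. Each item $q$ then determines a word $x_q$ of the slice. Let $I$ be the set of items $q$ such that $x_q\in Z$, and $x_{q'}\notin Z$ for every $q'$ that conflicts with $q$. This set is independent in $\Gamma$, so $|I|\le\theta|Q|$.

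Let $x$ be a word of the slice that is poor in this block, and let $q$ be its item there. We have $x_q=x$ with probability $M^{-2}$. Given this event, each genuine neighbor of $x$ in the slice equals some $x_{q'}$ with probability $1/M$. Fewer than $M/2$ of these neighbors are in $Z$, so $q\in I$ with conditional probability at least $1/2$. The slice therefore has at most $2\theta|Q|M^2$ such words $x$.

Summing over slices, at most $2\theta N$ words are poor in any given block. A word of $Z$ with at most $T/4$ rich directions is poor in at least half of the $T/2$ blocks. The lemma follows by double counting.
\end{proof}

For a set $F\subseteq X$, let $Z(F)$ be the set of words with no genuine neighbor in $F$. For every $x\in X$, put
\[
g_i(x)=\begin{cases}
T&\text{if $x$ has a genuine neighbor in $F$ in direction $i$,}\\
1&\text{if it has none, and direction $i$ is $Z(F)$-rich at $x$,}\\
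0&\text{otherwise.}
\end{cases}
\]
The value $g_i(b,y)$ does not depend on $y_i$. Define
\[
\mathcal E(F)=\Big\{x\in X:\sum_ig_i(x)\le T/8\Big\}.
\]
Informally, these are the words that could be added to $F$ while excluding few further words. The next lemma shows that a new layer contains few of them.

\begin{lemma}\label{lem:key}
Fix $A_1,\dots,A_{j-1}$ so that round $j$ is typical, and fix any $F\subseteq A_{<j}$. Over the choice of $A_j$, the expected size of $Y_j\cap\mathcal E(F)$ is at most $6\theta\rho N$.
\end{lemma}

\begin{proof}
Fix a base word $b$. For $0\le s\le T$, let
\[
a_s=\Pr_y\Big[B_i=0\text{ for all }i>s,\ \text{ and }\ \sum_{i=1}^T(1-B_i)g_i\le T/8\Big].
\]
The words with base $b$ contribute $p_j(b)M^Ta_0$ to the expectation.

We compare $a_{s-1}$ with $a_s$. Let $f(y)$ be the indicator of the event that $B_i=0$ for all $i>s$ and $\sum_{i\ne s}(1-B_i)g_i\le T/8$. Splitting according to the value of $B_s$, and using $g_s\ge0$, gives
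\[
a_s=a_{s-1}+\E_y[B_sf],\qquad a_{s-1}\le\E_y[(1-B_s)f].
\]
The function $f$ is determined by the pairs $(B_h,g_h)$ with $h\ne s$. Each pair takes at most six values and does not depend on $y_h$. So $f$ is a sum of at most $6^T$ products of the form in (T2). Let $\zeta=6^TM^{-1/4}$. Since $B_s-\pi_s=(1-\pi_s)B_s-\pi_s(1-B_s)$, condition (T2) yields
\[
(1-\pi_s)\E_y[B_sf]\ \ge\ \pi_s\E_y[(1-B_s)f]-\zeta\ \ge\ \pi_sa_{s-1}-\zeta .
\]
Adding $(1-\pi_s)a_{s-1}$ to both sides gives $a_{s-1}\le(1-\pi_s)a_s+\zeta$. By induction and~\eqref{eq:w}, $a_0\le w_j(b)a_T+T\zeta$. For large $M_0$, Lemma~\ref{lem:prob} now gives
\[
p_j(b)\,a_0\le\rho a_T+\rho e^{2\Lambda}T\zeta\le\rho(a_T+\theta).
\]
Summing over $b$, the expectation is at most $\rho(|\mathcal E'|+\theta N)$, where $\mathcal E'$ is the set of all words with $\sum_i(1-B_i)g_i\le T/8$.

It remains to show that $|\mathcal E'|\le5\theta N$. Let $x\in\mathcal E'$ be a word that is not crowded. Suppose $g_i(x)=T$. Then the line in direction $i$ contains a genuine neighbor of $x$ from $A_{<j}$. It contains no other word of $A_{<j}$, so $B_i=0$, which contradicts $x\in\mathcal E'$. Hence $x\in Z(F)$, and $g_i(x)$ indicates whether direction $i$ is $Z(F)$-rich. At most $T/8$ directions have $B_i=1$, so $x$ has at most $T/4$ rich directions. By Lemma~\ref{lem:host} there are at most $4\theta N$ such words. By (T1) there are at most $\theta N$ crowded words.
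\end{proof}

We now apply the fingerprint argument of Kleitman and Winston~\cite{KW}, one layer at a time.

\begin{lemma}\label{lem:sound}
With probability at least $0.9$, the conclusions of Lemma~\ref{lem:good} hold and the neighbor graph of $W$ has independence ratio at most $26\theta$.
\end{lemma}

\begin{proof}
Fix an order on $X$, and let $\mu=\theta^2/4$. An \emph{index set} is a set $J\subseteq[L]\times[\lfloor2\rho N\rfloor]$ with $|J|\le\mu n_0$. Since $\mu\ln(2e/\mu)\le2\sqrt\mu=\theta$, the number of index sets is at most $(2e/\mu)^{\mu n_0}\le e^{\theta n_0}$.

For a fixed $J$, let $F^J_j$ consist of the words of $Y_j$ whose rank $i$ within $Y_j$ satisfies $(j,i)\in J$. The union $F^J_{<j}$ of these sets over earlier rounds lies in $A_{<j}$ and is determined by those rounds. Let $U_j=|Y_j\cap\mathcal E(F^J_{<j})|$ if round $j$ is typical, and let $U_j=0$ otherwise.

Given the earlier rounds, $U_j$ is a sum of independent indicators. Its mean is at most $6\theta\rho N$ by Lemma~\ref{lem:key}, so the conditional expectation of $2^{U_j}$ is at most $e^{6\theta\rho N}$. It follows that
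\[
\Pr\Big[\sum_jU_j\ge12\theta n_0\Big]\le e^{6\theta n_0}\,2^{-12\theta n_0}\le e^{-2\theta n_0}.
\]
Hence, with probability $1-o(1)$, we have $\sum_jU_j<12\theta n_0$ for every index set. Assume this together with the conclusions of Lemma~\ref{lem:good}.

Let $I\subseteq W$ be independent. Define successively
\[
F_j=(I\cap Y_j)\setminus\mathcal E(F_{<j}),\qquad Z_j=Z(F_{<j}),
\]
where $F_{<j}=F_1\cup\dots\cup F_{j-1}$. The sets $Z_j$ decrease with $j$. A word $x\in F_j$ has no neighbor in $F_{<j}$ and is not in $\mathcal E(F_{<j})$. So it has more than $T/8$ directions that are $Z_j$-rich, and thus at least $TM/32$ genuine neighbors in $Z_j$. None of these is in $Z_{j+1}$. Using $t\le1+\binom t2$ for integers $t\ge0$, we obtain
\[
\frac{TM}{32}\sum_j|F_j|\le\sum_j\ \sum_{z\in Z_j\setminus Z_{j+1}}\deg_j(z)\le N+\Phi\le100N .
\]
Therefore $\sum_j|F_j|\le3200N/(TM)=3200D\sigma n_0\le\mu n_0$. So there is an index set $J$ with $F_j=F^J_j$ for all $j$. For this $J$ we have $|I\cap Y_j|\le|F_j|+U_j$. Hence $|I|\le(\mu+12\theta)n_0\le13\theta n_0\le26\theta|W|$.
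\end{proof}

\mpar{Colorings}
Suppose that $\chi:Q\to\mathbb Z_R$ is a proper coloring of $\Gamma$. As for Cartesian products of graphs~\cite{Sab}, color a word by the sum of $\chi$ over its blocks. Genuine neighbors differ in exactly one summand, so this properly colors the neighbor graph of $W$.

\mpar{Running time}
The host has $N\le M^{3T/2}$ words. The number of rounds is constant, so the probabilities $p_j(b)$ are rationals of polynomial length. For fixed $D$ and $\theta$, the procedure runs in time polynomial in $|Q|$. Also $n_0/2\ge|Q|$ for large $M_0$. We have proved the following.

\begin{theorem}\label{thm:embed}
For every $D$ and $\theta\in(0,1/2]$, there are integers $T$ and $\Delta=O(D/\theta^2)$, and a randomized polynomial-time algorithm that maps a conflict system $(Q,\Gamma)$ of degree $D$ to a set $W$ of words of length $T$, with the following properties.
\begin{enumerate}
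\item The set $W$ contains no square and no three words on a line. Its neighbor graph has maximum degree at most $\Delta$, and chromatic number at most that of $\Gamma$.
\item With probability at least $0.9$, we have $|W|\ge|Q|$ and, if $\Gamma$ has independence ratio at most $\theta$, the neighbor graph of $W$ has independence ratio at most $26\theta$.
\end{enumerate}
\end{theorem}

Given $\beta\in(0,1/2]$, choose the least $r$ with $\nu=2^{-c_0r}<\beta/78$. Apply Theorem~\ref{thm:embed} to the system of Lemma~\ref{lem:base} with $\theta=3\nu/R$, and set $k=\lceil|W|/R\rceil$. Then $26\theta|W|<\beta k$, and $|W|\ge|Q|>R$ gives $k\ge2$. The numbers $R$, $D$, $1/\theta$ and $\Delta$ are all at most $\beta^{-O(1)}$, with absolute constants in the exponents.

\begin{corollary}\label{cor:words}
For every fixed $\beta\in(0,1/2]$, there is a randomized polynomial-time reduction from the problem of Theorem~\ref{thm:pcp} to pairs $(W,k)$ as follows. The set $W$ consists of words of constant length. It has no square and no three words on a line, and its neighbor graph has maximum degree at most $\Delta=\beta^{-O(1)}$. With probability at least $0.9$, we have $k\ge2$, and the largest independent set has size at least $k$ in the Yes case and less than $\beta k$ in the No case.
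\end{corollary}

\subsection{From words to points in $\R^d$}

Let $W$ be as in Corollary~\ref{cor:words}, let $\Sigma$ be its alphabet, and let $\eta=1/(4\Delta+4)\le1/12$. A word $x\in W$ has at most one neighbor in $W$ in direction $i$. Let $x_i^+$ be the $i$-th letter of that neighbor, and let $x_i^+=x_i$ if there is none. Map $x$ to the point $\varphi(x)\in(\R^\Sigma)^T$ whose $i$-th component is
\[
\varphi_i(x)=(1-\eta)\,\mathbf e_{x_i}+\eta\,\mathbf e_{x_i^+}.
\]

\begin{lemma}\label{lem:bend}
Let $x,z\in W$ be distinct. If they are neighbors, then $\|\varphi(x)-\varphi(z)\|^2\le2-7\eta$. Otherwise $\|\varphi(x)-\varphi(z)\|^2\ge4-12\eta$.
\end{lemma}

\begin{proof}
Suppose that $x$ and $z$ are neighbors in direction $i$. Component $i$ contributes $2(1-2\eta)^2$. Any other component contributes at most $2\eta^2$, and contributes nothing unless $x$ or $z$ has a neighbor in that direction. There are at most $2\Delta-2$ such directions. The total is at most $2-8\eta+(4\Delta+4)\eta^2=2-7\eta$.

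Now suppose that they are not neighbors. In a position with $x_i\ne z_i$, projecting onto $\mathbf e_{x_i}-\mathbf e_{z_i}$ gives
\[
\|\varphi_i(x)-\varphi_i(z)\|^2\ge\tfrac12\big(2-2\eta-\eta\,\mathbf 1[x_i^+=z_i]-\eta\,\mathbf 1[z_i^+=x_i]\big)^2 .
\]
If there are at least three such positions, the total is at least $6(1-2\eta)^2\ge4$. If there are exactly two, then in neither position can both indicators equal $1$, since $W$ would contain a square. The total is then at least $(2-3\eta)^2\ge4-12\eta$.
\end{proof}

The ratio of the two bounds is at least $2+\eta$. Apply the Johnson--Lindenstrauss lemma with $\varepsilon=\eta/20$, and let $P$ be the image of $\varphi(W)$. Its dimension is $O(\eta^{-2}\log n)$. Let $\gamma^2$ be the resulting lower bound on squared distances between non-neighbors. It exceeds the upper bound for neighbors by a factor of at least $(2+\eta)(1-\eta/10)>2+\eta/2$. Finally, $\eta/2\ge\beta^{C_0}$ for an absolute constant $C_0$. This proves our main theorem.

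\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that, for every fixed $\beta\in(0,1/2]$, the following two cases are NP-hard to distinguish under bounded-error randomized reductions. The input is a set $P$ of $n$ rational points in $\R^d$ with $d=O_\beta(\log n)$, an integer $k\ge2$, and a rational number $\gamma^2>0$.
\begin{itemize}
\item \emph{Yes:} some $S\subseteq P$ with $|S|=k$ has $\dv(S)\ge\gamma$.
\item \emph{No:} every $S\subseteq P$ with $|S|\ge\beta k$ has $\dv(S)<\gamma/\sqrt{2+\beta^{C_0}}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $C=2C_0$, and fix $\beta\in(0,1/2]$ and $\alpha\le\sqrt{2+\beta^C}$. Suppose that FairDiv with one color has a $\frac1\alpha$-approximation with $\beta$-fairness. If it runs in time $2^{O(d)}n^{O(1)}$, then $\NPBPP$. If it runs in time $2^{2^{o(d)}}n^{O(1)}$, then the randomized Exponential Time Hypothesis fails.
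\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main} with $\beta/2$ in place of $\beta$, noting that $\beta^C\le(\beta/2)^{C_0}$. Run the algorithm $O(n/\beta)$ times with quota $k$. Accept if some output has $|S|\ge\beta k/2$ and $\dv(S)\ge\gamma/\sqrt{2+(\beta/2)^{C_0}}$. In the No case there is no such set. In the Yes case every output has the required diversity. Since $\E|S|\ge\beta k$ and $|S|\le n$, each output is large enough with probability at least $\beta/(2n)$.

Starting from a 3SAT formula of size $s$, the reduction gives $n\le s^{O(1)}$ and $d=O(\log s)$. The two running times become $s^{O(1)}$ and $2^{s^{o(1)}}$.
\end{proof}

\section{Algorithm below the threshold}
\label{sec:alg}

The linear programs of~\cite{AMMM,KSWGS} allow one unit of weight in a ball of radius about $\gamma/2$. We enlarge the ball and allow it more weight. Fix an integer $\kappa\ge1$ and let $\alpha=\sqrt{2+2/\kappa}$. The following packing bound is classical~\cite{Rankin}.

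\begin{lemma}\label{lem:pack}
An open Euclidean ball of radius $\gamma/\alpha$ contains at most $\kappa$ points with pairwise distances at least $\gamma$.
\end{lemma}

\begin{proof}
If a ball centered at the origin contained such points $z_0,\dots,z_\kappa$, then
\[
\binom{\kappa+1}2\gamma^2\le\sum_{i<h}\|z_i-z_h\|^2\le(\kappa+1)\sum_i\|z_i\|^2<\frac{(\kappa+1)^2\gamma^2}{\alpha^2}=\binom{\kappa+1}2\gamma^2.\qedhere
\]
\end{proof}

Find the largest pairwise distance $\gamma$ in $P$ for which the following system has a solution $x\in[0,1]^P$:
\[
\sum_{p\in P(c_j)}x_p\ge k_j\quad(j\in[m]),\qquad\sum_{p'\in\mathcal B(p,\gamma/\alpha)}x_{p'}\le\kappa\quad(p\in P).
\]
By Lemma~\ref{lem:pack}, the indicator vector of an optimal set is feasible for $\gamma^*$. Hence $\gamma\ge\gamma^*$. Round $x$ as in Section~\ref{sec:prelim}, with radius $\gamma/\alpha$. By~\eqref{eq:round}, every point $p$ is kept with probability at least $x_p/\kappa$.

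\begin{theorem}\label{thm:alg}
For every integer $\kappa\ge1$, FairDiv with any number of colors has a $\frac1{\sqrt{2+2/\kappa}}$-approximation with $\frac1\kappa$-fairness that runs in polynomial time, with $d$ part of the input.
\end{theorem}

Taking $\kappa=\lceil2/\delta\rceil$ here, and $\beta=\delta^{1/C}$ in Corollary~\ref{cor:main}, describes the behavior near the threshold.

\begin{corollary}\label{cor:trade}
Let $\beta^*(\delta)$ be the supremum of the fairness attainable by polynomial-time $\frac1{\sqrt{2+\delta}}$-approximations in unrestricted dimension. Unless $\NPBPP$, we have $\beta^*(0)=0$, and
\[
\delta/4\le\beta^*(\delta)\le\delta^{1/C}\qquad\text{for }0<\delta\le2^{-C}.
\]
\end{corollary}

\section{Extensions}
\label{sec:ext}

\subsection{Other distances}

The words of Corollary~\ref{cor:words} are records with a constant number of categorical attributes. In the Hamming distance, neighbors are at distance $1$ and all other pairs are at distance at least $2$.

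To obtain binary vectors, replace each of the $O(n)$ letters in use by an independent random bit string of length $O(\varepsilon^{-2}\log n)$. By Hoeffding's inequality, with probability at least $0.99$ every two of these strings differ in a $\frac12\pm\varepsilon$ fraction of their bits. Then the value of $\|\cdot\|_p^p$ between non-neighbors is at least $2\frac{1-2\varepsilon}{1+2\varepsilon}$ times its value between neighbors. In both settings, the proof of Corollary~\ref{cor:main} turns the distance gap into a lower bound.

For the upper bound, Schoenberg~\cite{Sch} showed that for $1\le p\le2$ the distance $\|x-z\|_p^{p/2}$ embeds isometrically in Hilbert space. So Lemma~\ref{lem:pack} holds in $\ell_p$ with $\alpha=(2+2/\kappa)^{1/p}$. The algorithm of Section~\ref{sec:alg} uses only the pairwise distances, which we take as given.

\begin{theorem}\label{thm:lp}
Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and fix $\beta>0$ and $p\in[1,2]$. Even for one color, there is no polynomial-time $\frac1\alpha$-approximation with $\beta$-fairness in either of the following settings:
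\begin{enumerate}
\item a constant $\alpha<2$, and Hamming distance on records with $T(\beta)$ attributes over an unbounded alphabet;
\item a constant $\alpha<2^{1/p}$, and $\ell_p$ distance on $\{0,1\}^d$ with $d=O(\log n)$.
\end{enumerate}
For every constant $\alpha>2^{1/p}$, there is a polynomial-time $\frac1\alpha$-approximation in $\ell_p$ with constant fairness, for any dimension and any number of colors.
\end{theorem}

\subsection{Streaming and range queries}

Kurkure et al.~\cite{KSWGS} also study a streaming version and a range-query version of FairDiv. An algorithm for either one solves the offline problem: stream all the points, or query a box that contains them. Corollary~\ref{cor:main} therefore applies to the total time spent on updates and post-processing, or on construction and one query. It does so regardless of the space used.

\section{Related work}

In general metrics, the best polynomial-time ratio for max-min diversification without colors is $\frac12$ unless $\mathsf P=\mathsf{NP}$~\cite{RRT}. The exact problem is NP-hard in the plane~\cite{WK}. Moumoulidou et al.~\cite{MMM} introduced the fair version. The closest predecessor of our lower bound is due to Addanki et al.~\cite{AMMM}. They rule out every constant ratio above $\frac12$, at any constant fairness, in general metrics. Their reduction uses the metric of an arbitrary graph, and Theorem~\ref{thm:alg} shows that the conclusion does not carry over to Euclidean space. Theorem~\ref{thm:lp} shows that it does carry over to $\ell_1$, under randomized reductions.

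Recent algorithms strengthen the fairness guarantee. Mestre, Trinh and Wirth~\cite{MTW} obtain ratio $\frac12$ with a $1-\varepsilon$ fraction of every quota with high probability, when the quotas are large. They also obtain ratio $\frac14$ with exact quotas in time $2^{O(k)}n^{O(1)}$. With exact quotas, Mahabadi, Narayanan and Sivashankar~\cite{MNS} obtain $\frac16$ in time $f(m)n^{O(1)}$, and Ansari et al.~\cite{Ansari} obtain $\frac14$ for constant $m$.

Among geometric lower bounds, Afshani and Hatami~\cite{AH} prove a bicriteria bound in logarithmic dimension for the opposite task of finding many points of small diameter. Their gap in the number of points is $95/94$. C\'aceres, Kisfaludi-Bak and Odak~\cite{CKO} bound the running time of approximation schemes for independent unit balls in fixed dimension. The need to place a hard instance inside a fixed, geometrically convenient graph also arises in clustering, where it led to the Johnson Coverage Hypothesis~\cite{CKL}. We do not use that hypothesis. Our sampling in many sparse rounds is in the spirit of the semi-random method of~\cite{AKS}.

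\section{Future work}

The exponent in Corollary~\ref{cor:trade} is not determined. Is $\beta^*(\delta)$ linear in $\delta$, up to logarithmic factors? Our word length $T$ grows like a tower in $1/\beta$, so the reduction says nothing about fairness such as $1/\log n$ or $n^{-\varepsilon}$ at ratios above $\frac1{\sqrt2}$. It also remains open to derandomize Theorem~\ref{thm:embed}, and to find the threshold in $\ell_p$ for $2<p<\infty$.

\end{document}
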